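\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[letterpaper,textwidth=6.5in,textheight=8.95in,centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
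\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fd}{\mathfrak d}
\newcommand{\w}{\mathbf w}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\dist}{\operatorname{dist}}

\title[Mesh Lower Bounds and Quasicrystal Meshes]
{Mesh Lower Bounds and Quasicrystal Meshes for Boundary-Stopped Cubature
Schemes for Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error bounds for positive cubature schemes contain the interpolation term
$h^2/\dt$, which limits the guaranteed order to one even for smooth
solutions. We study how far this term can be reduced by the choice of mesh.
We consider the boundary-stopped scheme of Xu and Yue on the unit ball of
$\R^N$, $N\ge2$, with finitely many controls, a strict boundary barrier, and
a mesh that is fixed in time. For constant diffusion factors, zero drift, and
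any symmetric positive degree-two cubature, the number of nodes necessary and
sufficient for uniform accuracy $O(\eps)$ on $C^4$ solutions is, up to
constants, $\eps^{-N/2}\cD(\eps)$. Here $\cD$ is an explicit Diophantine
function of the branch vectors. The lower bound allows arbitrary grading and
anisotropy, and cut-and-project meshes attain it. If these vectors span $\R^N$
and generate a badly approximable group of rank $k>N$, the best error bound
with $H^{-N}$ nodes is
\[
\dt+\bigl(H^2/\dt\bigr)^{k/(k-N)}
\]
for small $\dt$ and $H^2/\dt$, and the optimal order is $2k/(2k-N)>1$. For
smooth time-independent coefficients whose corrected drifts and first Lie
brackets span $\R^N$ at one point, no mesh gives an order above one. On the
disk, the operators of the four examples of Xu and Yue have optimal orders
$2$, $6/5$, $4/3$, and $1$ for $C^4$ solutions.
\end{abstract}

\maketitle

\section{Introduction}

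Semi-Lagrangian schemes approximate a Hamilton--Jacobi--Bellman (HJB)
equation by replacing the controlled diffusion with a random walk of step
length $\sqrt\dt$ \cite{CF,DJ}. The walk leaves the mesh, so values must be
interpolated, and monotonicity requires nonnegative interpolation weights.
Linear interpolation on a mesh of diameter $h$ costs $O(h^2)$ per step. For
smooth solutions this leads to the bound $O(\dt+h^2/\dt)$, which is at best of
first order in $h$ \cite{DJ}.

On a bounded domain the branches must also be cut at the boundary
\cite{RR,CPS}. Xu and Yue \cite{XY} extend the first-contact construction of
Carlini, Picarelli, and Silva \cite{CPS} to every symmetric positive cubature
of degree two. Under the barrier hypotheses of \cite{DK,PRR} and for Lipschitz
data, they prove that, as $h$, $\dt$, and $q_h=h^2/\dt$ tend to zero, the
nodal errors satisfy
\begin{equation}\label{eq:XY}
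(u-u_h)^+\le C\bigl(\dt^{1/4}+q_h^{1/2}\bigr),\qquad
(u_h-u)^+\le C\bigl(\dt^{1/10}+q_h^{1/4}\bigr)
\end{equation}
\cite[Theorem~5.9]{XY}. Better exponents in time are available in the whole
space \cite{JPR,PR}. The result \eqref{eq:XY} leaves two choices free: the
cubature is arbitrary, and the simplicial mesh need not satisfy an angle
condition. We ask how much of the interpolation error can be removed by
fitting the mesh to the cubature. Since the work per time step is proportional
to the number $N_h$ of nodes, we compare meshes through $N_h$.

If the branch vectors lie in a lattice, a lattice mesh avoids interior
interpolation, as in the classical Markov chain approximations \cite{KD}.
Otherwise, earlier work mostly fixes a Cartesian grid and adapts the stencil
\cite{BZ,FM}. The lower bounds in \cite{MW,Kocan,Reisinger} concern stencil
widths on such a grid. For a single interpolation the best mesh is well
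understood. Delaunay triangulations minimize the interpolation error of
$|x|^2$ \cite{Rajan,CX}, and Pag\`es and Wilbertz \cite{PW} show that its mean
against a fixed density is at least of order $N_h^{-2/N}$ on every mesh in
$\R^N$. This suggests that $h^2/\dt$ cannot be improved. However, the scheme
interpolates only at translates of its own nodes, so that lower bound does not
apply. We know of no earlier bound for the accumulated error that is sharp
over all meshes.

We work on the unit ball with finitely many controls and a strict barrier, and
the mesh is the same at all time levels. Suppose first that the diffusion
factors $\sigma^a$ are constant and the drift vanishes. With cubature nodes
$\eta_j$, the branch vectors $\sigma^a\eta_j$ generate a group $B\Z^k$ of rank
$k$ that spans a subspace of dimension $d$. Theorem~\ref{thm:main} shows that
the least number of nodes giving accuracy $O(\eps)$ for $C^4$ solutions is
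comparable to
\begin{equation}\label{eq:intro}
\eps^{-N/2}\cD(\eps),\qquad
\cD(\eps)\asymp\max_{z_1,\dots,z_d\in\Z^k\setminus\{0\}}
\frac{|Bz_1\wedge\dots\wedge Bz_d|}{\prod_{i=1}^d(|Bz_i|^2+\eps|z_i|^2)}.
\end{equation}
No arithmetic hypothesis is made, and no logarithm is lost. The number
\eqref{eq:intro} is always $o(\eps^{-N})$, so the first-order bound is never
optimal for these operators. If $d=N<k$ and the group is badly approximable,
$q_h$ is replaced by $q_h^{k/(k-N)}$ and the order becomes $2k/(2k-N)$. There
are also cubatures for the heat equation for which no power can be gained. For
Lipschitz data, the same meshes reduce the spatial terms in \eqref{eq:XY},
although we do not claim that they are optimal for such data.

Drift and variable coefficients can remove the gain.
Theorem~\ref{thm:brackets} treats smooth time-independent coefficients. If the
corrected drifts and the first Lie brackets of the branch fields span $m$
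dimensions at one point, every mesh needs at least a constant times
$\eps^{-(N+m)/2}$ nodes. For $m=N$, first order is therefore optimal.

The meshes come from a known geometric construction. We lift the group to a
lattice in $\R^k$, slice its Voronoi tessellation, and take the dual
triangulation. This is the dualization method for quasiperiodic tilings of
Kramer and Schlottmann \cite{KS}; see also \cite{ODK}, and \cite{Aur} for power
diagrams. The lattice is compressed according to $\eps$, as in Dani's
correspondence \cite{Dani}. Our observation is that the weights of this
triangulation form a Lyapunov function for the interpolation variance, and
that pair balancing preserves this property at the boundary. The lower bound
reverses the construction. The error of the scheme for one quadratic solution
defines weights on an arbitrary mesh. We show that the associated power cells
are thin in prescribed directions, and hence numerous.

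Section~\ref{sec:prelim} recalls the scheme, and Section~\ref{sec:variance}
bounds its error by the accumulated interpolation variance.
Section~\ref{sec:meshes} constructs the meshes. Section~\ref{sec:lower} proves
the lower bounds and the two main theorems, and Section~\ref{sec:examples}
evaluates the optimal order in examples. The appendix treats Lipschitz data.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $O=\{x\in\R^N:|x|<1\}$ with $N\ge2$. We put $\dt=T/N_t\le1$, $t_n=n\dt$,
$\delta=\sqrt\dt$, and $\varphi^n=\varphi(t_n,\cdot)$. The volume of a set $S$
is $|S|$, and $|y_1\wedge\dots\wedge y_d|$ is the $d$-dimensional volume of
the parallelepiped spanned by the $y_i$. The space $C^{2,\gamma}$ consists of
the functions whose derivatives $\partial_t^qD^\alpha$, $2q+|\alpha|\le2$, are
$\gamma$-H\"older on $[0,T]\times\overline O$ for the distance
$|x-y|+|t-s|^{1/2}$.

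Constants $C$, and those implied by $\asymp$, may depend on $N$, $T$, the
objects in Assumption~\ref{ass:main}, and the cubature. They never depend on
the mesh, on $\dt$, or on $\eps$. A constant $C_u$ may also depend on the
solution $u$ and its data.

\subsection{Problem setting and assumptions}

With $A^a=\sigma^a(\sigma^a)^\top$ and $\sigma^a(x)\in\R^{N\times p}$, let
\[
F^a[\varphi]=\partial_t\varphi+\tfrac12\tr(A^aD^2\varphi)
+\mu^a\cdot D\varphi-r^a\varphi+f^a .
\]
The problem is
\begin{equation}\label{eq:HJB}
\min_{a\in A}F^a[u]=0\ \text{ in }[0,T)\times O,\qquad
u=u_\partial\ \text{ on }[0,T]\times\partial O,\qquad u(T,\cdot)=\Psi .
\end{equation}
The following assumption on the operator holds throughout.

\begin{assumption}[Operator and barrier]\label{ass:main}
The set $A$ is finite. The coefficients $\sigma^a,\mu^a$ are independent of
time, smooth on $\R^N$, and bounded together with their derivatives. The
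discounts $r^a\ge0$ are Lipschitz in $x$ and $1/2$-H\"older in $t$. There are
$\beta>0$, $\gamma\in(0,1]$, and $\zeta\in C^{2,\gamma}$, positive on
$[0,T)\times O$ and zero on $[0,T]\times\partial O$, such that
\[
\partial_t\zeta+\tfrac12\tr(A^aD^2\zeta)+\mu^a\cdot D\zeta-r^a\zeta\le-\beta
\qquad\text{for every }a\in A .
\]
\end{assumption}

For example, $\zeta=1-|x|^2$ is a barrier if $\tr A^a>2|\mu^a|$ on
$\overline O$. A \emph{smooth solution} is a function
$u\in C^4([0,T]\times\overline O)$ that solves \eqref{eq:HJB} for some bounded
data $f^a,u_\partial,\Psi$. All lower bounds use the single smooth solution
\begin{equation}\label{eq:ustar}
\begin{gathered}
u_*(t,x)=-|x|^2-K_*(T+1-t)^2,\qquad
K_*=1+\max_{a}\max_{\overline O}\bigl(\tr A^a+2|\mu^a|\bigr),\\
f_*^a=r^au_*-2K_*(T+1-t)+\tr A^a+2\mu^a\cdot x .
\end{gathered}
\end{equation}
With these sources $F^a[u_*]=0$ for every $a$, and $f_*^a\le0$.

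By \emph{Lipschitz data} we mean the data of \cite{XY}. Thus $f^a$ has the
regularity of $r^a$, $\Psi$ is Lipschitz, $u_\partial$ is the trace of some
$G\in C^{2,\gamma}$, and $|\Psi-G(T,\cdot)|$ is bounded by a multiple of
$\zeta(T,\cdot)$. Then \eqref{eq:HJB} has a unique viscosity solution, which
is Lipschitz in $x$ \cite[Lemma~5.4]{XY}. The data of $u_*$ belong to this
class.

\subsection{Spatial discretization and interpolation}

Consider a conforming simplicial triangulation of a convex polytope
$\overline O_h\subset\overline O$ with interior $O_h$. Let $G_h$ be its set of
nodes, $N_h$ their number, and $h\le1$ the largest simplex diameter. We call
the mesh \emph{admissible} if the nodes on $\partial O_h$ lie on $\partial O$,
each simplex has at most one facet in $\partial O_h$, and
$O_h\supset\{|x|<1-h^2\}$. With $p_h$ the nearest-point projection onto
$\overline O_h$, such a mesh satisfies conditions (G1)--(G4) of \cite{XY}
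with absolute constants. Neither shape regularity nor quasi-uniformity is
required.

Let $\lambda_x(y)$ be the barycentric weight of the node $x$ at $p_h(y)$, and
put
\[
I[\varphi](y)=\sum_{x\in G_h}\lambda_x(y)\varphi(x),\qquad
V(y)=\sum_{x\in G_h}\lambda_x(y)|x-y|^2+|p_h(y)-y| .
\]
Then $V\le Ch^2$, and Taylor's formula gives
\begin{equation}\label{eq:interp}
|I[\varphi]-\varphi|\le C\|\varphi\|_{C^2(\overline O)}V\ \text{ on }\overline O,
\qquad
I\bigl[|\cdot-c|^2\bigr]=|\cdot-c|^2+V\ \text{ on }\overline O_h
\quad(c\in\R^N).
\end{equation}

\subsection{The stopped cubature scheme}

Fix nodes $\eta_j\in\R^p\setminus\{0\}$ and pair masses $\rho_j>0$,
$1\le j\le M$, with $\sum_j\rho_j=1$ and
$\sum_j\rho_j\eta_j\eta_j^\top=I_p$. The \emph{branch fields} are
$v_{a,j}=\sigma^a\eta_j$. For an interior node $x$ and a control $a$, follow
the curve $x\pm sv_{a,j}(x)+s^2\mu^a(x)$ for $0\le s\le\delta$. If it meets
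$\partial O$, the branch is \emph{stopped} and $s_j^\pm$ is the first such
$s$. Otherwise the branch is \emph{free} and $s_j^\pm=\delta$. Let $y_j^\pm$
be the point with parameter $s_j^\pm$. The effective time and the weights of
\cite[Section~3]{XY} are
\[
\tau=\Bigl(\sum_j\frac{\rho_j}{s_j^+s_j^-}\Bigr)^{-1}\le\dt,\qquad
\omega_j^\pm=\frac{\tau\rho_j}{s_j^\pm(s_j^++s_j^-)} .
\]
They satisfy
\begin{equation}\label{eq:moments}
\sum_{j,\pm}\omega_j^\pm=1,\qquad \omega_j^+s_j^+=\omega_j^-s_j^-,\qquad
\omega_j^+(s_j^+)^2+\omega_j^-(s_j^-)^2=\tau\rho_j .
\end{equation}
If all branches are free, then $\tau=\dt$ and $\omega_j^\pm=\rho_j/2$. With
$r^a,f^a$ evaluated at $(t_n,x)$, define
\[
P^a[\varphi]=\sum_{\rm free}\frac{\omega_j^\pm I[\varphi](y_j^\pm)}{1+r^a\dt},
\qquad
S^a[\varphi]=P^a[\varphi]+\sum_{\rm stopped}
\frac{\omega_j^\pm u_\partial(t_n+(s_j^\pm)^2,y_j^\pm)}{1+r^a(s_j^\pm)^2}
+\tau f^a .
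\]
The scheme is $u_h^n=\min_aS^a[u_h^{n+1}]$ at interior nodes, with the
prescribed data at boundary nodes and at time $T$. Since the weights are
nonnegative, backward induction gives a discrete comparison principle. We
measure the error by
\[
\cE(u)=\max_{0\le n\le N_t}\bigl\|I[u_h^n]-u^n\bigr\|_{L^\infty(O)} .
\]
Remark~\ref{rem:scope} discusses the nodal error.

\section{Interpolation variance and error estimates}\label{sec:variance}

Put $\mathsf v^a=\sum_{\rm free}\omega_j^\pm V(y_j^\pm)$. If
$\varphi=u_\partial$ on the lateral boundary, Taylor expansion,
\eqref{eq:moments}, and \eqref{eq:interp} give
\begin{equation}\label{eq:consistency}
\bigl|S^a[\varphi^{n+1}]-\varphi^n-\tau F^a[\varphi]\bigr|
\le C_\varphi\,(\tau\vartheta+\mathsf v^a).
\end{equation}
Here $\vartheta=\delta^\gamma$ for $\varphi\in C^{2,\gamma}$ and
$\vartheta=\delta$ for $\varphi\in C^4$; these are the expansions in
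\cite[Propositions~4.3 and~5.6]{XY}. If $\varphi\in C^4$ and all branches are
free, the terms of order $\delta^3$ cancel in pairs and we may take
$\vartheta=\dt$. Applying \eqref{eq:consistency} to $\zeta$ with zero data, we
obtain, for small $\dt$,
\begin{equation}\label{eq:barrier}
P^a[\zeta^{n+1}]\le\zeta^n-\tfrac12\beta\tau+C\mathsf v^a .
\end{equation}
Instead of bounding $\mathsf v^a$ in each row, we sum it along the walk.

\begin{definition}[Accumulated interpolation variance]
Let $Z=0$ at time $T$ and at boundary nodes, and at interior nodes let
\begin{equation}\label{eq:Z}
Z^n=\max_{a\in A}\sum_{\rm free}\omega_j^\pm\bigl(I[Z^{n+1}]+V\bigr)(y_j^\pm).
\end{equation}
We put $\nu=\max_{n}\max_{G_h}Z^n$.
\end{definition}

On every admissible mesh,
\begin{equation}\label{eq:nu}
\nu\le Ch^2/\dt,\qquad P^a[Z^{n+1}]\le Z^n-\mathsf v^a .
\end{equation}

\begin{proposition}[Smooth solutions]\label{prop:smooth}
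For small $\dt$, every admissible mesh and every smooth solution satisfy
$\cE(u)\le C_u(\dt+\nu+h^2)$.
\end{proposition}

\begin{proof}
Choose $C_0$ so that $\zeta\le C_0\delta$ at every node from which some branch
is stopped, and let $\zeta_\delta=\min\{\zeta,C_0\delta\}$. By
\eqref{eq:barrier} and $P^a[1]\le1$, every row satisfies
$P^a[\zeta_\delta^{n+1}]\le\zeta_\delta^n+C\mathsf v^a$. If the row has a
stopped branch, we may subtract $\beta\tau/2$ on the right. Also,
$P^a[T-t_{n+1}]\le T-t_n-\tau$. Set
\[
\Xi^n=C_1\bigl(\delta\zeta_\delta^n+\dt(T-t_n)\bigr)+C_2Z^n\ge0 .
\]
Choosing first $C_1$ and then $C_2$ large, we deduce from
\eqref{eq:consistency} and \eqref{eq:nu} that
\[
P^a[\Xi^{n+1}]+\bigl|S^a[u^{n+1}]-u^n-\tau F^a[u]\bigr|\le\Xi^n
\]
in every row. We have $F^a[u]\ge0$ for all $a$, with equality for some $a$.
Hence $u-\Xi$ is a discrete subsolution and $u+\Xi$ is a discrete
supersolution. Comparison gives $|u_h-u|\le\Xi\le C_u(\dt+\nu)$ at the nodes,
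and \eqref{eq:interp} completes the proof.
\end{proof}

The number $\nu$ can also replace $q_h$ in \eqref{eq:XY}.

\begin{proposition}[Lipschitz data]\label{prop:lip}
For Lipschitz data, small $\dt$, and every admissible mesh, the nodal errors
satisfy
\begin{equation}\label{eq:lip}
(u-u_h)^+\le C_u\bigl(\dt^{1/4}+\nu^{1/2}\bigr),\qquad
(u_h-u)^+\le C_u\bigl(\dt^{1/10}+\nu^{1/2}\bigr).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:lip}. It is the only place where
\eqref{eq:XY} is used.

\section{Meshes adapted to the branch vectors}\label{sec:meshes}

\subsection{Weighted Delaunay meshes}

The first lemma turns a weighted point set into an admissible mesh. The set
itself may be dense.

\begin{lemma}[Mesh from a weighted point set]\label{lem:mesh}
Let $\cP\subset\R^N$, and let $\psi:\cP\to[0,\infty)$ have locally finite
sublevel sets. Suppose that $0<\ell\le1/6$ and
\[
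\Theta(c):=\min_{x\in\cP}\bigl(|x-c|^2+\psi(x)\bigr)\le\ell^2
\qquad(c\in\R^N).
\]
Let $n_0$ be the number of points of $\cP$ that attain this minimum for some
$c\in O$. Then there is an admissible mesh with $h\le6\ell$ and
$N_h\le Cn_0$ whose interior nodes lie in $\{x\in\cP:\psi(x)\le\ell^2\}$.
Moreover, if $\psi_h=\psi$ at interior nodes and $\psi_h=-6\ell^2$ at boundary
nodes, then
\begin{equation}\label{eq:key}
I[\psi_h](y)+V(y)\le\psi(y)\qquad\text{for every }y\in\cP\cap O .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The boundary.}
Let $\mathcal B$ be a maximal $\ell$-separated subset of $\partial O$, and let
$\overline O_h$ be its convex hull. For each unit vector $e$, some
$b\in\mathcal B$ satisfies $|b-e|\le\ell$, that is, $b\cdot e\ge1-\ell^2/2$.
Hence $\overline O_h$ contains the ball of radius $1-\ell^2/2$. Also, the face
with outer normal $e$ lies within $\ell$ of $e$, so its diameter is at most
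$2\ell$. Define
\[
\cP_h=\mathcal B\cup\{x\in\cP\cap O_h:\psi(x)\le\ell^2\},\qquad
\Theta_h(c)=\min_{x\in\cP_h}\bigl(|x-c|^2+\psi_h(x)\bigr),
\]
where $\psi_h=-6\ell^2$ on $\mathcal B$ and $\psi_h=\psi$ elsewhere. Write a
point of $\partial O_h$ nearest to $c$ as a convex combination of the vertices
of a face. Averaging $|b-c|^2$ with these weights gives
\begin{equation}\label{eq:fact1}
\Theta_h(c)\le\dist(c,\partial O_h)^2-2\ell^2\qquad(c\in\R^N).
\end{equation}
It follows that
\begin{equation}\label{eq:fact2}
\Theta_h\le\Theta\quad\text{on }O_h .
\end{equation}
Indeed, if $\dist(c,\partial O_h)\le\ell$, then $\Theta_h(c)<0$. Otherwise the
minimizers for $\Theta(c)$ belong to $\cP_h$.

\smallskip\noindent\emph{The triangulation.}
Project the lower convex hull of the points $(x,|x|^2+\psi_h(x))$,
$x\in\cP_h$, to $\overline O_h$. Refine the resulting subdivision to a
triangulation without adding vertices. The lift of each simplex lies in a
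supporting hyperplane of the hull. Equivalently, the simplex has a
\emph{center} $c$ such that all its vertices attain $\Theta_h(c)$.

If all vertices of a simplex were in $\mathcal B$, they would be equidistant
from $c$, so $c=0$. Then $\Theta_h(0)=1-6\ell^2>\ell^2$, contrary to
\eqref{eq:fact2}. Thus every simplex has an interior vertex, and hence at most
one boundary facet. For any interior vertex $x$, \eqref{eq:fact1} gives
$|x-c|<\dist(c,\partial O_h)$, so $c\in O_h$. By \eqref{eq:fact2}, $x$ also
attains $\Theta(c)$. There are therefore at most $n_0$ interior nodes. The
$n_0$ minimizers form an $\ell$-net of $O$, so $\mathcal B$ has at most
$C\ell^{1-N}\le Cn_0$ points. All vertices of a simplex lie within
$\sqrt7\,\ell$ of its center, and boundary edges have length at least $\ell$.
Hence $\ell\le h\le6\ell$, and the mesh is admissible.

\smallskip\noindent\emph{The inequality.}
If $y$ lies in a simplex with center $c$, then \eqref{eq:interp} and
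\eqref{eq:fact2} give
\[
|y-c|^2+V(y)+I[\psi_h](y)=\Theta_h(c)\le\Theta(c)\le|y-c|^2+\psi(y).
\]
If $y\notin\overline O_h$, only the vertices of one boundary face are used.
Then $I[\psi_h](y)=-6\ell^2$ and
$V(y)\le4\ell^2+\ell^4/4+\ell^2/2\le6\ell^2$.
\end{proof}

Taking $\cP=H\Z^N$ and $\psi=0$ gives admissible meshes with $h\le CH$ and
$N_h\le CH^{-N}$. We call them \emph{uniform meshes} of size $H$.

\subsection{The branch lattice}

For the rest of this section we assume that
\begin{equation}\label{eq:constant}
\sigma^a\text{ is constant and }\mu^a=0\text{ for every }a\in A .
\end{equation}
Let $\Gamma$ be the additive group generated by the vectors $v_{a,j}$. Let $E$
be its linear span and $d=\dim E$; the barrier excludes $d=0$. The group is
free abelian of some rank $k\ge d$. We fix a basis and write $\Gamma=B\Z^k$,
where $B:\R^k\to E$ is linear and injective on $\Z^k$. Let $z^*$ be the
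orthogonal projection of $z\in\R^k$ onto $\ker B$. For $0<\eps\le1$, define
\[
\Lambda_\eps=\{(Bz,\sqrt\eps\,z^*):z\in\Z^k\}\subset E\times\ker B,\qquad
Q_\eps(z)=|Bz|^2+\eps|z^*|^2 .
\]
Then $\Lambda_\eps$ is a lattice of full rank. Since
$|z|^2\le C|Bz|^2+|z^*|^2$,
\begin{equation}\label{eq:Q}
Q_\eps(z)\asymp|Bz|^2+\eps|z|^2,\qquad\det\Lambda_\eps\asymp\eps^{(k-d)/2}.
\end{equation}
Let $\alpha_\eps$ be the length of a shortest nonzero vector of
$\Lambda_\eps$, and let $R_\eps$ be its covering radius. The lattice has a
basis of bounded length, so $R_\eps\le C$. Finally, put
\begin{equation}\label{eq:D}
\cD(\eps)=\max_{z_1,\dots,z_d\in\Z^k\setminus\{0\}}
\frac{|Bz_1\wedge\dots\wedge Bz_d|}{Q_\eps(z_1)\cdots Q_\eps(z_d)},\qquad
\cN(\eps,\dt)=\dt^{-d/2}\eps^{-(N-d)/2}\cD(\eps).
\end{equation}
The maximum is positive, and it is attained because $Bz/Q_\eps(z)\to0$ as
$|z|\to\infty$.

\begin{lemma}[Slices of the branch lattice]\label{lem:lattice}
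For $0<\eps\le1$ the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cD(\eps)\le\cD(\eps/t)\le t^d\cD(\eps)$ for $t\ge1$, and
$\cD(\eps)=o(\eps^{-d/2})$ as $\eps\to0$.
\item $C^{-1}R_\eps^{-d}\le\cD(\eps)\le\alpha_\eps^{-d}$.
\item For $L\ge1$, at most $CL^d\cD(\eps)$ points of $\Lambda_\eps$ are
nearest lattice points to some $(c,0)$ with $c\in E$ and $|c|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w(z)=Bz/Q_\eps(z)$. The first assertion in (i) follows from
$Q_\eps/t\le Q_{\eps/t}\le Q_\eps$. By \eqref{eq:Q},
\[
\sqrt\eps\,|w(z)|\le\min\{\sqrt\eps/|Bz|,\ C/|z|\}.
\]
Since $Bz\ne0$ on $\Z^k\setminus\{0\}$, this tends to zero uniformly in $z$,
which proves (i). The bound $|w(z)|\le1/\alpha_\eps$ gives the upper estimate
in (ii).

Let $\mathcal W$ be the Voronoi cell of the origin in $\Lambda_\eps$. Its
central slice is
\[
K=\{c\in E:(c,0)\in\mathcal W\}
=\{c\in E:|c\cdot w(z)|\le\tfrac12\text{ for all }z\in\Z^k\setminus\{0\}\}.
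\]
Let $z_1,\dots,z_d$ attain the maximum in \eqref{eq:D}. By Cramer's rule, each
$w(z)$ is a combination of the $w(z_i)$ with coefficients in $[-1,1]$. Thus
$K$ contains every $c$ with $\max_i|c\cdot w(z_i)|\le1/(2d)$, and its
$d$-dimensional volume satisfies $|K|\ge d^{-d}/\cD(\eps)$. Since $K$ lies in
the ball of radius $R_\eps$, (ii) follows.

For each lattice point $\lambda$ counted in (iii), choose a corresponding $c$.
Then $(c+K)\times\{0\}\subset\lambda+2\mathcal W$. A point $y$ belongs to at
most $3^k$ of the sets $\lambda+2\mathcal W$, because the associated tiles
$\lambda+\mathcal W$ all lie in $y+3\mathcal W$. The sets $c+K$ therefore
overlap at most $3^k$ times. They lie in the ball of radius $L+R_\eps$, and
comparison of volumes proves (iii).
\end{proof}

\subsection{Variance on cut-and-project meshes}

\begin{proposition}[Cut-and-project meshes]\label{prop:upper}
Assume \eqref{eq:constant}. For small $\eps$ and $\dt\le\eps$ there is an
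admissible mesh with
\[
N_h\le C\cN(\eps,\dt),\qquad \nu\le C\eps,\qquad
h^2\le C\bigl(\dt R_\eps^2+(N-d)\eps\bigr)\le C\eps .
\]
\end{proposition}

\begin{proof}
Let $\mathbb L$ be a cubic lattice of spacing $\sqrt\eps$ in $E^\perp$, and
define
\[
\cP=\delta\Gamma+\mathbb L,\qquad
\psi(\delta Bz+x')=\eps\dt\,|z^*|^2\qquad(z\in\Z^k,\ x'\in\mathbb L).
\]
For $x=\delta Bz+x'$ and $c=c_E+c'$ with $c_E\in E$, $c'\in E^\perp$, we have
\[
|x-c|^2+\psi(x)=\dt\,\bigl|(Bz,\sqrt\eps z^*)-(c_E/\delta,0)\bigr|^2+|x'-c'|^2 .
\]
Hence Lemma~\ref{lem:mesh} applies with $\ell^2=\dt R_\eps^2+(N-d)\eps/4$. The
minimization separates, and Lemma~\ref{lem:lattice}(iii) with $L=1/\delta$
gives $n_0\le C\cN(\eps,\dt)$.

It remains to bound $\nu$. Fix an interior node $x=\delta Bz+x'$ and a control
$a$, and write $v_{a,j}=Bz_j$ with $z_j\in\Z^k$. To each branch, whether free
or stopped, assign the number
\[
\psi_j^\pm=\eps\,|\delta z^*\pm s_j^\pm z_j^*|^2\ge0 .
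\]
A free branch ends in $\cP\cap O$, and $\psi(y_j^\pm)=\psi_j^\pm$. The
identities \eqref{eq:moments} hold for each pair separately, so they also
cancel the linear terms in $\ker B$. With \eqref{eq:key}, this gives
\[
\sum_{\rm free}\omega_j^\pm\bigl(I[\psi_h+6\ell^2]+V\bigr)(y_j^\pm)
\le\sum_{j,\pm}\omega_j^\pm(\psi_j^\pm+6\ell^2)
=\psi_h(x)+6\ell^2+\eps\tau\sum_j\rho_j|z_j^*|^2 .
\]
For large $C_1$, the nonnegative function $\psi_h+6\ell^2+C_1\eps(T-t_n)$ is
therefore a supersolution of \eqref{eq:Z}. Backward induction yields
$\nu\le7\ell^2+C_1T\eps$.
\end{proof}

\section{Lower bounds on arbitrary meshes}\label{sec:lower}

We return to the general coefficients of Assumption~\ref{ass:main}. Fix
$x_0\in O$ and $\varrho>0$ such that the closed balls
$U_s=\{|x-x_0|\le s\varrho\}$ satisfy $U_2\subset O$. Constants may now also
depend on $\varrho$. In the lemmas of this section we consider an arbitrary
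admissible mesh and a time step for which
\begin{equation}\label{eq:hyp}
\cE(u_*)\le\eps .
\end{equation}
We assume that $h$, $\dt$, and $\eps$ are below a fixed threshold. In
particular, $\eps\le\varrho^2/16$, $U_2\subset O_h$, and all branches that
start in $U_1$ stay in $U_2$.

We call a triple $i=(a,j,\pm)$ a \emph{letter}. Its probability and its branch
map on $\R^N$ are
\[
p_i=\frac{\rho_j}{2\,\#A},\qquad
\Phi_i(x)=x\pm\delta v_{a,j}(x)+\dt\,\mu^a(x).
\]
Because the two signs have equal probability,
\begin{equation}\label{eq:stable}
\sum_ip_i|\Phi_i(x)-\Phi_i(y)|^2\le(1+C\dt)|x-y|^2 .
\end{equation}

\subsection{Weights obtained from the error}

\begin{lemma}[Stationary weights]\label{lem:weights}
Under \eqref{eq:hyp} we have $\dt\le C\eps$. Moreover, there is a function
$\psi:\R^N\to[0,10\eps]$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The points at which $\psi<10\eps$ are nodes in $U_1$. We call them
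active.
\item Every active node $x$ satisfies
$\sum_ip_i\bigl(I[\psi]+2V\bigr)(\Phi_i(x))\le\psi(x)+C\eps\dt$.
\item For every $c\in U_{1/4}$ there is an active node $x$ with
$\psi(x)+|x-c|^2<10\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=u_*-u_h$ at the nodes, so that $|e|\le\eps$. Fix a node $x\in U_1$ and
a control $a$, and write $r=r^a$, $f=f_*^a$. Since $u_*$ is quadratic,
\[
\sum_{j,\pm}\tfrac12\rho_j\,u_*^{n+1}(y_j^\pm)
=u_*^n+\dt\,(ru_*^n-f)-(K_*+|\mu^a|^2)\dt^2 .
\]
On $U_2$ we have $I[u_h^{n+1}]=u_*^{n+1}-V-I[e^{n+1}]$. After multiplication
by $1+r\dt$, the inequality $u_h^n\le S^a[u_h^{n+1}]$ thus becomes
\[
\sum_{j,\pm}\tfrac12\rho_j\bigl(I[e^{n+1}]+V\bigr)(y_j^\pm)
+(K_*+|\mu^a|^2-rf)\dt^2\le(1+r\dt)\,e^n(x).
\]
The coefficient of $\dt^2$ is at least one. Put
$\bar e=\eps+N_t^{-1}\sum_{n=1}^{N_t}e^n$, which takes values in $[0,2\eps]$.
Averaging over $a$ and over $0\le n<N_t$ gives
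\begin{equation}\label{eq:averaged}
\sum_ip_i\bigl(I[\bar e]+V\bigr)(\Phi_i(x))+\dt^2\le\bar e(x)+C\eps\dt .
\end{equation}

Let $g=3\bar e+10\eps\varrho^{-2}|\cdot-x_0|^2$ on the nodes. Define
$\psi=\min\{g,10\eps\}$ on the nodes and $\psi=10\eps$ elsewhere. Then (i)
holds. We use $\psi\le g$, $10\eps\varrho^{-2}\le1$, \eqref{eq:interp}, and
$\sum_ip_i|\Phi_i(x)-x_0|^2\le|x-x_0|^2+C\dt$. At an active node,
\eqref{eq:averaged} then gives
\begin{equation}\label{eq:stationary}
\sum_ip_i\bigl(I[\psi]+2V\bigr)(\Phi_i(x))+3\dt^2\le\psi(x)+C\eps\dt,
\end{equation}
which proves (ii).

At time $T$, \eqref{eq:hyp} says that $V\le\eps$ on $U_2$. Every
$c\in U_{1/4}$ is therefore within $\sqrt\eps$ of a node $x$, and
$x\in U_{1/2}$. For this node, $g(x)+|x-c|^2\le6\eps+\frac52\eps+\eps<10\eps$.
This proves (iii). Finally, \eqref{eq:stationary} at a node that minimizes
$\psi$ gives $3\dt^2\le C\eps\dt$.
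\end{proof}

\subsection{Power cells}

With the weights of Lemma~\ref{lem:weights}, define the inf-convolution
\[
\Theta(c)=\min_{x\in\R^N}\bigl(\psi(x)+|x-c|^2\bigr)\in[0,10\eps].
\]
For $c\in U_{1/4}$ the minimum is attained only at active nodes. Let $x(c)$ be
the first minimizer in a fixed ordering of the nodes. The \emph{cell} of an
active node is the set of $c\in U_{1/4}$ for which that node is a minimizer.
The cells are compact and convex, cover $U_{1/4}$, and overlap in null sets.
There are at most $N_h$ of them, and each has diameter at most
$2\sqrt{10\eps}$. We discard the cells of zero volume. The width of a cell
$\cC$ is the seminorm
\[
\wid_\cC(y)=\max_{c,c'\in\cC}(c-c')\cdot y\le C\sqrt\eps\,|y| .
\]
For linearly independent $y_1,\dots,y_N$, the cell lies in an intersection of
$N$ slabs, so
\begin{equation}\label{eq:slabs}
|\cC|\le\frac{\prod_{l=1}^N\wid_\cC(y_l)}{|y_1\wedge\dots\wedge y_N|} .
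\end{equation}

Let $\theta=4^{-N}/(2N)$. The \emph{core} of a cell $\cC$ with centroid $b$ is
$b+(1-\theta)(\cC-b)$. Let $\Omega$ be the part of $U_{1/16}$ covered by the
cores, and let $\cC(\bar c)$ be the cell containing $\bar c\in\Omega$. The
cores omit a volume of at most $N\theta|U_{1/4}|$, so
\begin{equation}\label{eq:Omega}
|\Omega|\ge\tfrac12|U_{1/16}| .
\end{equation}
For a random vector $X$ with finitely many values and for $c\in\R^N$, define
the \emph{defect}
\[
\fd(X,c)=\EE\bigl[\psi(X)+|X-c|^2\bigr]-\Theta(c)\ge0 .
\]

\begin{lemma}[Two small defects give a thin cell]\label{lem:thin}
If $\bar c=(c_1+c_2)/2\in\Omega$ and $y=\EE X_1-\EE X_2$, then
\[
\frac{2\theta}{N+1}\wid_{\cC(\bar c)}(y)
\le\fd(X_1,c_1)+\fd(X_2,c_2)+(c_1-c_2)\cdot y .
\]
\end{lemma}

\begin{proof}
The function $J(c)=|c|^2-\Theta(c)=\max_x\bigl(2c\cdot x-|x|^2-\psi(x)\bigr)$
is convex, and
\[
\fd(X,c)=\EE[\psi(X)+|X|^2]-2c\cdot\EE X+J(c).
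\]
Convexity of $J$ gives
\begin{equation}\label{eq:midpoint}
\fd(X_1,\bar c)+\fd(X_2,\bar c)\le\fd(X_1,c_1)+\fd(X_2,c_2)+(c_1-c_2)\cdot y .
\end{equation}
Let $x$ be the node of $\cC=\cC(\bar c)$. On $\cC$ the function $J$ is affine
with gradient $2x$. Hence, for $c'\in\cC$,
\[
\fd(X,\bar c)\ge\fd(X,\bar c)-\fd(X,c')=2(c'-\bar c)\cdot(\EE X-x).
\]
Since $\bar c$ lies in the core, $\cC\supset\bar c+\theta(\cC-b)$. Minkowski's
inequality for the centroid \cite[\S34]{BF} states that
$\max_{c\in\cC}(c-b)\cdot y'\ge\wid_\cC(y')/(N+1)$ for every $y'$. Therefore
\[
\fd(X,\bar c)\ge\frac{2\theta}{N+1}\wid_\cC(\EE X-x).
\]
Apply this to $X_1$ and $X_2$, and use the triangle inequality and
\eqref{eq:midpoint}.
\end{proof}

\subsection{Defects along words}

Let $\w=(i_1,\dots,i_L)$ be a word, possibly empty, and put
$\Phi_\w=\Phi_{i_L}\circ\dots\circ\Phi_{i_1}$. For $c\in U_{1/4}$ we define a
random sequence starting at $X_0=x(c)$. If $X_{l-1}$ is an active node, $X_l$
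is a node drawn with the barycentric weights of $\Phi_{i_l}(X_{l-1})$.
Otherwise $X_l=\Phi_{i_l}(X_{l-1})$. In both cases
$\xi_l=X_l-\Phi_{i_l}(X_{l-1})$ has conditional mean zero. Write $X^\w=X_L$
and
\[
\cR_\w(c)=\fd\bigl(X^\w,\Phi_\w(c)\bigr)+\sum_{l=1}^L\EE|\xi_l|^2\ge0 .
\]
A \emph{Poisson word of mean $s$} has a Poisson length of mean $s$ and
independent letters with probabilities $p_i$.

\begin{lemma}[Mean defect]\label{lem:defect}
Assume \eqref{eq:hyp}. If $\w$ is a Poisson word of mean $s\le1/\dt$, then the
expectation of $\int_{U_{1/8}}\cR_\w(c)\,dc$ is at most $C\eps s\dt$.
\end{lemma}

\begin{proof}
Let the letters be independent, and let
\[
H_l(c)=\EE\Bigl[\psi(X_l)+|X_l-\Phi_{(i_1,\dots,i_l)}(c)|^2
+\sum_{l'\le l}|\xi_{l'}|^2\Bigr],
\]
where the expectation now includes the letters. We have
\[
\EE\bigl[\psi(X_l)+2|\xi_l|^2\bigr]\le\EE\psi(X_{l-1})+C\eps\dt .
\]
At an active node this is Lemma~\ref{lem:weights}(ii). At any other point
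$\xi_l=0$ and $\psi(X_{l-1})$ is the maximum of $\psi$. Since $\xi_l$ has
conditional mean zero, \eqref{eq:stable} now gives
$H_l\le(1+C\dt)H_{l-1}+C\eps\dt$. As $H_0=\Theta\le10\eps$,
\[
H_L\le\Theta+11\eps\bigl((1+C\dt)^L-1\bigr).
\]
Put $\mathsf P\varphi=\sum_ip_i\,\varphi\circ\Phi_i$. The mean of $\cR_\w$
over words of length $L$ is $H_L-\mathsf P^L\Theta$.

Choose a smooth $\chi\ge0$ that is supported in $U_{1/4}$ and equals one on
$U_{1/8}$. For small $\delta$ the maps $\Phi_i$ are diffeomorphisms, and the
adjoint of $\mathsf P$ acts by
\[
\mathsf P^*\chi=\sum_ip_i\,(\chi\circ\Phi_i^{-1})\det D\Phi_i^{-1}.
\]
This expression is smooth and even in $\delta$, and its support stays in a
fixed ball. Hence $\|\mathsf P^*\chi-\chi\|_{L^1}\le C\dt$, and
\[
\int\chi\,(\Theta-\mathsf P^L\Theta)
=\sum_{l<L}\int(\chi-\mathsf P^*\chi)\,\mathsf P^l\Theta\le C\eps L\dt .
\]
The mean of $\int\chi\cR_\w$ over words of length $L$ is thus at most
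$C\eps\bigl(L\dt+(1+C\dt)^L-1\bigr)$. For a Poisson length, the expectation of
$(1+C\dt)^L$ is $e^{Cs\dt}$. Since $\cR_\w\ge0$, the lemma follows.
\end{proof}

For constant coefficients, long words reach every element of $\Gamma$.

\begin{lemma}[Widths along the branch group]\label{lem:width}
Assume \eqref{eq:constant} and \eqref{eq:hyp}. For every
$z\in\Z^k\setminus\{0\}$,
\[
\int_\Omega\wid_{\cC(\bar c)}(\delta Bz)\,d\bar c\le C\dt\,Q_\eps(z).
\]
\end{lemma}

\begin{proof}
Here $\Phi_i$ is the translation by a vector $b_i=\pm\delta v_{a,j}$, and
$\Phi_\w$ is the translation by $b_\w=\sum_lb_{i_l}$. Also,
$\EE X^\w=x(c)+b_\w$. Choose integers $q_i$ with $\sum_iq_ib_i=\delta Bz$ and
$|q_i|\le C|z|$.

In a Poisson word of mean $s$, the numbers of occurrences of the letters are
independent Poisson variables with means $sp_i$. The total variation distance
between a Poisson law of mean $\lambda$ and its unit translate equals its
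largest atom, which is at most $\lambda^{-1/2}$. Take $s=C_1|z|^2$, with $C_1$
so large that $\sum_i|q_i|(sp_i)^{-1/2}\le1/2$. We can then couple two Poisson
words $\w,\w'$ of mean $s$ so that, with probability at least $1/2$, their
letter counts differ by $(q_i)$. On this event
\begin{equation}\label{eq:difference}
b_\w-b_{\w'}=\delta Bz .
\end{equation}

The mean of $|b_\w|^2$ is at most $Cs\dt$. Hence there is $\kappa_0\in(0,1]$
such that $|b_\w|>\varrho/16$ has probability at most $1/10$ whenever
$s\dt\le\kappa_0$. Suppose that $s\dt\le\kappa_0$. By Lemma~\ref{lem:defect}
and Markov's inequality, there are two fixed words that satisfy
\eqref{eq:difference} and
\[
|b_\w|,|b_{\w'}|\le\varrho/16,\qquad
\int_{U_{1/8}}(\cR_\w+\cR_{\w'})\le C\eps\dt\,|z|^2 .
\]
For $\bar c\in\Omega$ put $c=\bar c-(b_\w+b_{\w'})/2\in U_{1/8}$.
Lemma~\ref{lem:thin}, applied to $(X^\w,c+b_\w)$ and $(X^{\w'},c+b_{\w'})$,
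gives
\[
\wid_{\cC(\bar c)}(\delta Bz)\le C\bigl(\cR_\w(c)+\cR_{\w'}(c)+\dt|Bz|^2\bigr).
\]
Integration over $\Omega$ and \eqref{eq:Q} prove the claim in this case.

If $s\dt>\kappa_0$, then $\eps\le C\eps\dt|z|^2$. The diameter bound gives
\[
\wid_\cC(\delta Bz)\le C\sqrt\eps\,\delta|Bz|
\le C(\eps+\dt|Bz|^2)\le C\dt\,Q_\eps(z)
\]
for every cell.
\end{proof}

\subsection{The number of nodes}

\begin{theorem}[Optimal node count for constant diffusion]\label{thm:main}
Let Assumption~\ref{ass:main} and \eqref{eq:constant} hold, and let $\cN$ be
given by \eqref{eq:D}. There is $\eps_0>0$ such that the following hold for
$0<\eps\le\eps_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If an admissible mesh and a time step satisfy $h,\dt\le\eps_0$ and
$\cE(u_*)\le\eps$, then
\[
\dt\le C\eps,\qquad N_h\ge C^{-1}\cN(\eps,\dt).
\]
\item If $\dt\le\eps$, there is an admissible mesh with $h\le C\sqrt\eps$ and
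$N_h\le C\cN(\eps,\dt)$ on which $\cE(u)\le C_u\eps$ for every smooth
solution. On the same mesh, Lipschitz data satisfy \eqref{eq:lip} with $\eps$
in place of $\nu$.
\end{enumerate}
In particular, when $\dt$ is also free, the least number of nodes for accuracy
$O(\eps)$ on smooth solutions is comparable to $\eps^{-N/2}\cD(\eps)$, which
is $o(\eps^{-N})$.
\end{theorem}

\begin{proof}
Part (ii) follows from Propositions~\ref{prop:upper}, \ref{prop:smooth},
and~\ref{prop:lip}.

For (i), take $x_0=0$ and $\varrho=1/4$. The bound on $\dt$ is in
Lemma~\ref{lem:weights}. Let $z_1,\dots,z_d$ attain the maximum in
\eqref{eq:D}, and let $e_{d+1},\dots,e_N$ be an orthonormal basis of
$E^\perp$. Put
\[
y_l=\frac{Bz_l}{\delta\,Q_\eps(z_l)}\quad(l\le d),\qquad
y_l=\frac{e_l}{\sqrt\eps}\quad(l>d).
\]
Then $|y_1\wedge\dots\wedge y_N|=\cN(\eps,\dt)$. By Lemma~\ref{lem:width} and
the diameter bound, the integral of $\sum_l\wid_{\cC(\bar c)}(y_l)$ over
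$\Omega$ is at most $C$. By Markov's inequality, this sum is bounded by a
constant on half of $\Omega$. By \eqref{eq:slabs}, that half is covered by
cells of volume at most $C/\cN(\eps,\dt)$. There are at most $N_h$ cells, so
\eqref{eq:Omega} proves (i).

For the last assertion, (i) gives $N_h\ge C^{-1}\cN(\eps,\eps)$, and (ii)
applies with $N_t=\lceil T/\eps\rceil$. Finally,
$\cN(\eps,\eps)=\eps^{-N/2}\cD(\eps)=o(\eps^{-N})$ by
Lemma~\ref{lem:lattice}(i).
\end{proof}

For general coefficients, words of length two already give an obstruction.
Let $\mathcal G$ consist of the corrected drifts and the first brackets
\begin{equation}\label{eq:G}
2\mu^a-(Dv_{a,j})v_{a,j},\qquad (Dv_{a',j'})v_{a,j}-(Dv_{a,j})v_{a',j'},
\end{equation}
for all $a,a'\in A$ and $1\le j,j'\le M$.

\begin{theorem}[Drifts and brackets]\label{thm:brackets}
Let Assumption~\ref{ass:main} hold, and suppose that the fields in
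$\mathcal G$ span a space of dimension $m$ at some $x_0\in O$. For small $h$,
$\dt$, and $\eps$, every admissible mesh with $\cE(u_*)\le\eps$ satisfies
\[
N_h\ge C^{-1}\eps^{-(N+m)/2}.
\]
If $m=N$, this bound is attained up to a constant by uniform meshes of size
$\eps$ with $\dt\asymp\eps$, on which $\cE(u)\le C_u\eps$ for every smooth
solution.
\end{theorem}

\begin{proof}
Choose $g_1,\dots,g_m\in\mathcal G$ that are independent at $x_0$, and choose
$\varrho$ so that $|g_1\wedge\dots\wedge g_m|$ is bounded below on $U_2$. For
each $g=g_l$ there are words $\w,\w'$ of length at most two such that,
uniformly on $\R^N$,
\begin{equation}\label{eq:commutator}
\Phi_\w-\Phi_{\w'}=\dt\,g+O(\delta^3).
\end{equation}
For the first field in \eqref{eq:G}, take $\w=((a,j,+),(a,j,-))$ and $\w'$
empty. For the second, take $\w=((a,j,+),(a',j',+))$ and let $\w'$ be its
reversal.

Lemma~\ref{lem:defect} with $s=1$ gives
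$\int_{U_{1/8}}(\cR_\w+\cR_{\w'})\le C\eps\dt$. The map
$c\mapsto\bar c=(\Phi_\w(c)+\Phi_{\w'}(c))/2$ differs from the identity by
$O(\delta)$ in $C^1$. It is therefore a diffeomorphism with bounded Jacobian,
and its inverse maps $\Omega$ into $U_{1/8}$. By Markov's inequality there is
$\Omega'\subset\Omega$, with $|\Omega'|\ge|\Omega|/2$, such that
\[
\cR_\w(c)+\cR_{\w'}(c)\le C\eps\dt\qquad(\bar c\in\Omega')
\]
for all $m$ pairs of words.

Fix $\bar c\in\Omega'$. Since $D^2\Phi_i=O(\delta)$ and the $\xi_l$ have
conditional mean zero,
\[
|\EE X^\w-\Phi_\w(x(c))|\le C\delta\,\cR_\w(c),
\]
and the same holds for $\w'$. Moreover, $\delta\le C\sqrt\eps$ and
$|x(c)-\bar c|\le C\sqrt\eps$. Hence \eqref{eq:commutator} gives
\[
\EE X^\w-\EE X^{\w'}=\dt\bigl(g(\bar c)+O(\sqrt\eps)\bigr),\qquad
|\Phi_\w(c)-\Phi_{\w'}(c)|\le C\dt .
\]
By Lemma~\ref{lem:thin}, the width of $\cC(\bar c)$ at the vector
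$g(\bar c)+O(\sqrt\eps)$ is at most $C(\eps+\dt)\le C\eps$. By the diameter
bound, the width at the $O(\sqrt\eps)$ term is also at most $C\eps$. Thus
$\wid_{\cC(\bar c)}(g_l(\bar c))\le C\eps$ for $l\le m$. Complete these
vectors by an orthonormal basis of their orthogonal complement. Then
\eqref{eq:slabs} gives $|\cC(\bar c)|\le C\eps^m\eps^{(N-m)/2}$. These cells
cover $\Omega'$, which proves the lower bound.

The last assertion follows from Proposition~\ref{prop:smooth} and
\eqref{eq:nu}.
\end{proof}

\begin{remark}[Scope of the lower bounds]\label{rem:scope}
The proofs use the scheme only in the ball $U_2$, where they need nonnegative
nodal interpolation weights that reproduce affine functions. After enlarging
$K_*$, the lower bounds therefore hold on any bounded domain, for any
treatment of the boundary, and for multilinear interpolation. They also hold
for the nodal error under the condition $h^2/\dt\to0$ of \cite{XY}. Indeed,
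the nodal error is at least $\cE(u_*)-Ch^2$, while
$\cE(u_*)\ge C^{-1}\dt$ by Lemma~\ref{lem:weights}.
\end{remark}

\section{Optimal orders and examples}\label{sec:examples}

Fix the operator and the cubature. Call $\mathsf p>0$ \emph{attainable} if
there are admissible meshes and time steps, indexed by all small $\eps>0$ and
with $h,\dt\to0$, such that $N_h=O(\eps^{-N/\mathsf p})$ and
$\cE(u)=O(\eps)$ for every smooth solution. The \emph{optimal order}
$\mathsf p_*$ is the supremum of the attainable values. Uniform meshes show
that $\mathsf p_*\ge1$. Under \eqref{eq:constant}, Theorem~\ref{thm:main} and
Lemma~\ref{lem:lattice}(i) give
\begin{equation}\label{eq:order}
\frac1{\mathsf p_*}=\frac12+\frac1N\limsup_{\eps\to0}
\frac{\log\cD(\eps)}{\log(1/\eps)} .
\end{equation}

\subsection{Diophantine branch vectors}

We say that $\Gamma$ has \emph{type} $\kappa\ge0$ if $|z|^\kappa|Bz|$ is
bounded below by a positive constant on $\Z^k\setminus\{0\}$. It is
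\emph{badly approximable} if it has type $(k-d)/d$, and \emph{extremal} if it
has every type $\kappa>(k-d)/d$. By the Borel--Cantelli lemma, almost every
linear map $B:\R^k\to E$ gives an extremal group.

\begin{corollary}[Optimal order]\label{cor:order}
Let Assumption~\ref{ass:main} and \eqref{eq:constant} hold. If $\Gamma$ is
extremal, then
\[
\mathsf p_*=\frac{2Nk}{Nk+d(k-d)},
\]
which equals $2k/(2k-N)$ for $d=N$. If $\Gamma$ is badly approximable, this
order is attainable, and
\begin{equation}\label{eq:bad}
\cD(\eps)\asymp R_\eps^{-d}\asymp\eps^{-d(k-d)/(2k)} .
\end{equation}
\end{corollary}

\begin{proof}
If $\Gamma$ has type $\kappa$, then \eqref{eq:Q} and the weighted
arithmetic--geometric mean inequality give
\begin{equation}\label{eq:type}
\alpha_\eps^2\ge C^{-1}\inf_{z\ne0}
|Bz|^{2/(1+\kappa)}\bigl(\eps|z|^2\bigr)^{\kappa/(1+\kappa)}
\ge C_\kappa^{-1}\eps^{\kappa/(1+\kappa)} .
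\end{equation}
Minkowski's second theorem \cite[Chapter~VIII]{Cassels} implies
$R_\eps\le C\alpha_\eps^{1-k}\det\Lambda_\eps$. For $\kappa=(k-d)/d$, these
estimates yield
\[
\alpha_\eps\ge C^{-1}\eps^{(k-d)/(2k)},\qquad R_\eps\le C\eps^{(k-d)/(2k)} .
\]
Lemma~\ref{lem:lattice}(ii) then proves \eqref{eq:bad}. In the extremal case,
letting $\kappa$ decrease to $(k-d)/d$ gives the same estimates up to factors
$\eps^{o(1)}$. Now apply \eqref{eq:order} and Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{corollary}[Sharp interpolation term]\label{cor:sharp}
Let Assumption~\ref{ass:main} and \eqref{eq:constant} hold, and let $\Gamma$
be badly approximable with $d=N<k$. Let $\dt$ and $H^2/\dt$ be small, and put
\[
\eps_*=\dt+(H^2/\dt)^{k/(k-N)} .
\]
Every admissible mesh with $h\le\eps_0$ and $N_h\le H^{-N}$ satisfies
$\cE(u_*)\ge C^{-1}\eps_*$. Conversely, there is an admissible mesh with
$N_h\le H^{-N}$ and $h\le CN_h^{-1/N}$ on which $\cE(u)\le C_u\eps_*$ for
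every smooth solution. On that mesh, Lipschitz data satisfy \eqref{eq:lip}
with $(H/\sqrt\dt)^{k/(k-N)}$ in place of $\nu^{1/2}$.
\end{corollary}

\begin{proof}
By \eqref{eq:bad},
$\cN(\eps,\dt)^{-2/N}\asymp\dt\,\eps^{(k-N)/k}\asymp\dt R_\eps^2$. For the
lower bound we may assume $\cE(u_*)\le\eps_0$, and we apply
Theorem~\ref{thm:main}(i) with $\eps=\cE(u_*)$. For the upper bounds, apply
Theorem~\ref{thm:main}(ii) with $\eps=C_1\eps_*$, where $C_1$ is so large that
$N_h\le H^{-N}$. Proposition~\ref{prop:upper} gives
$h^2\le C\dt R_\eps^2\le CN_h^{-2/N}$.
\end{proof}

\subsection{Example 1: the heat equation}

In each of the following cases there is one control, $\mu=0$, and
$\sigma\sigma^\top=I_N$. Only the cubature or the diffusion factor changes.

\smallskip\noindent\emph{Equiangular rules.}
Let $N=2$ and $\sigma=I_2$, and identify $\R^2$ with $\mathbb C$. For $M\ge2$
take $\eta_j=\sqrt2\,e^{i\pi j/M}$ and $\rho_j=1/M$. Then
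$\Gamma=\sqrt2\,\Z[e^{i\pi/M}]$ has rank $k=\phi(2M)$, where $\phi$ is Euler's
function. The product of the $k$ conjugates of a nonzero element
$Bz/\sqrt2$ is a nonzero integer. Two conjugates have modulus $|Bz|/\sqrt2$,
and the others are $O(|z|)$. Thus $|Bz|^2|z|^{k-2}\ge C^{-1}$, so $\Gamma$ is
badly approximable and
\[
\mathsf p_*=\frac{\phi(2M)}{\phi(2M)-1} .
\]
The order is $2$ for $M=2,3$, it is $4/3$ for $M=4,5,6$, and it is $6/5$ for
$M=7$.

\smallskip\noindent\emph{Rules with two radii.}
Let $\sigma=I_N$ and let $\xi$ be irrational. Take the $2N$ pairs $\pm be_l$
and $\pm b\xi e_l$ with equal masses, where $b^2(1+\xi^2)=2N$. Then
$\Gamma=b(\Z+\xi\Z)^N$. Let $w\in[2,\infty]$ be the irrationality exponent of
$\xi$. We claim that
\[
\mathsf p_*=\frac{2w}{2w-1},
\]
with the value $1$ for $w=\infty$. The group has every type $\kappa>w-1$. By
\eqref{eq:type} and Lemma~\ref{lem:lattice}(ii), the upper limit in
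\eqref{eq:order} is at most $\frac N2(1-1/w)$. For $w=\infty$ this follows
from Lemma~\ref{lem:lattice}(i). Conversely, let $0<\kappa<w-1$. There are
infinitely many integer pairs $(q,q')$ with $q\ge1$ and
$t:=|q\xi-q'|\le q^{-\kappa}$. For $\eps=(t/q)^2$, the vectors
$b(q\xi-q')e_l$ give
\[
\cD(\eps)\ge C^{-1}t^{-N}\ge C^{-1}\eps^{-N\kappa/(2+2\kappa)} .
\]
This proves the claim. Every $w\in[2,\infty]$ occurs, so every number in
$[1,4/3]$ is the optimal order of some cubature. For a Liouville number $\xi$,
no mesh family improves the first-order bound by a fixed power at all
accuracies.

\smallskip\noindent\emph{A rotating factor.}
Let $N=2$ and use the column rule $\eta_j=\sqrt2e_j$. For $\sigma=I_2$ the
optimal order is $2$. Now let $\sigma(x)$ be the rotation by the angle $x_1$.
The branch fields satisfy
\[
(Dv_1)v_1=\sqrt2\cos x_1\,v_2,\qquad (Dv_2)v_2=\sqrt2\sin x_1\,v_1 .
\]
These vectors are independent at $x_0=(1/2,0)$, so Theorem~\ref{thm:brackets}
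gives $\mathsf p_*=1$. The dependence on the diffusion factor noted in
\cite[Remark~3.2]{XY} can thus halve the optimal order.

\subsection{Example 2: the operators tested by Xu and Yue}

We consider the operators and cubatures of the four examples in
\cite[Section~6]{XY}, all posed on the unit disk. In each case $1-|x|^2$ is a
barrier. The orders reported there on the finest meshes are close to one. The
optimal orders for smooth solutions are as follows.

\smallskip\noindent\emph{Parallel heat conduction.}
There is a single branch vector, so $d=k=1$ and $\mathsf p_*=2$.

\smallskip\noindent\emph{Controlled anisotropic diffusion.}
After a rotation, the branch vectors are $e^{ia\pi/9}(\sqrt2/5\pm i)$ for
$a=-1,0,1$. Their rational span is $\sqrt2W+iW$, where $W$ is the rational
span of
\[
1,\qquad \xi_1=\cos(\pi/9),\qquad \xi_2=\sqrt2\sin(\pi/9).
\]
These numbers are independent over $\Q$. Indeed, $\xi_1$ is irrational, and
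the field $\Q(e^{2\pi i/36})$ contains $\xi_1$ and $\sin(\pi/9)$ but not
$\sqrt2$. Hence $k=6$. Schmidt's theorem \cite{Schmidt} states that, for real
algebraic numbers with $1,\xi_1,\xi_2$ independent over $\Q$ and for every
$\kappa>2$, the quantity $|z|^\kappa|z_0+z_1\xi_1+z_2\xi_2|$ is bounded below
by a positive constant on $\Z^3\setminus\{0\}$. Applied to real and imaginary
parts, it shows that $\Gamma$ is extremal. Therefore $\mathsf p_*=6/5$.

\smallskip\noindent\emph{The $G$-heat operator.}
Replacing $u$ by $-u$ turns the supremum in this example into a minimum.
Multiplied by $20$, the branch vectors are
\[
(8,0),\qquad(0,15),\qquad9\sqrt2\,(1,1),\qquad6\sqrt2\,(1,-1).
\]
They generate a subgroup of rank $4$ in $\Z[\sqrt2]^2$. Since
$|q+q'\sqrt2|\,|q-q'\sqrt2|\ge1$ for nonzero integer pairs, $\Gamma$ is badly
approximable. By Corollary~\ref{cor:sharp}, the best error bound with $H^{-2}$
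nodes is $\dt+H^4/\dt^2$. Thus $\mathsf p_*=4/3$, attained with
$\dt\asymp H^{4/3}$.

\smallskip\noindent\emph{Controlled drift.}
The diffusion factors are constant. At $x_0=(0,1/2)$ the drifts are
$(-0.05,0.09)+a\,(0.08,0.04)$ for $a=-1,0,1$, and they span $\R^2$.
Theorem~\ref{thm:brackets} gives $\mathsf p_*=1$ for both diffusion ranks
considered in \cite{XY}.

\section{Conclusions}

For constant diffusion without drift on the ball, and for smooth solutions,
the cost of interpolation in the stopped scheme is determined up to constants
by the lattice quantity $\cD$. Weighted Delaunay meshes attain this cost, and
no grading or anisotropy reduces it. The term $h^2/\dt$ can always be improved
for these operators, by a power that depends on the rank and the Diophantine
type of the branch group and may be zero. When the corrected drifts and first
brackets span the space, uniform meshes already have the optimal order.

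Two questions remain open here. With drift or variable coefficients and $m<N$,
we have only the lower bound of Theorem~\ref{thm:brackets} and the first-order
upper bound. For Lipschitz data, our meshes improve the spatial terms in
\eqref{eq:XY}, and our lower bounds apply because $u_*$ has such data, but the
two estimates do not match.

\appendix

\section{Comparison of two meshes for Lipschitz data}\label{app:lip}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Let $u_{h'}$ be the discrete solution with the same time step on a uniform
mesh of size $\dt$, and mark the quantities of that mesh by primes. Then
$h'\le C\dt$, and $\nu'\le C\dt$ by \eqref{eq:nu}. Put $\kappa=\dt+\nu+\nu'$.
The discrete solutions are uniformly bounded \cite[Proposition~4.2]{XY}, so we
may assume $\kappa\le1$. We show that all nodes $x\in G_h$ and $x'\in G_{h'}$
satisfy
\begin{equation}\label{eq:two-meshes}
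|u_h^n(x)-u_{h'}^n(x')|\le C_u\bigl(|x-x'|+\sqrt\kappa\bigr).
\end{equation}

\smallskip\noindent\emph{Nodes near the boundary.}
By \eqref{eq:consistency}, $|S^a[G^{n+1}]-G^n|\le C_u(\tau+\mathsf v^a)$. In
view of \eqref{eq:barrier} and \eqref{eq:nu}, the functions
$G\pm(C_1\zeta+C_2Z)$ are a discrete supersolution and subsolution if first
$C_1$ and then $C_2$ are large. They also enclose the terminal and boundary
data. Thus $|u_h-G|\le C_u(\zeta+\nu)$, and similarly for $u_{h'}$. Since $G$
and $\zeta$ are Lipschitz in $x$, \eqref{eq:two-meshes} holds whenever $x$ or
$x'$ is a boundary node or has a stopped branch. It also holds for $n=N_t$.

\smallskip\noindent\emph{The remaining pairs.}
Put
\[
Y^n(x,x')=|x-x'|^2+C_3\bigl(Z^n(x)+Z'^{\,n}(x')\bigr)+\kappa .
\]
Fix a control, and choose the same random branch at $x$ and $x'$, with
endpoints $y$ and $y'$. Then draw nodes $X$ and $X'$ independently with the
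interpolation weights of $y$ and $y'$. Two applications of \eqref{eq:interp}
bound the conditional mean of $|X-X'|^2$ by $|y-y'|^2+C(V(y)+V'(y'))$. The
estimate \eqref{eq:stable} holds for each control separately. For large $C_3$,
\eqref{eq:Z} therefore gives
\[
\EE\,Y^{n+1}(X,X')\le(1+C\dt)\,Y^n(x,x').
\]
Suppose that $|u_h^{n+1}-u_{h'}^{n+1}|\le L\sqrt{Y^{n+1}}$ for all pairs of
nodes. Jensen's inequality and the Lipschitz continuity of $r^a$ and $f^a$
then give
\[
|u_h^n(x)-u_{h'}^n(x')|\le\bigl((1+C\dt)L+C_u\dt\bigr)\sqrt{Y^n(x,x')} .
\]
Backward induction proves \eqref{eq:two-meshes}.

Finally, \eqref{eq:XY} applies to the uniform mesh with $q_{h'}\le C\dt$. It
gives $-C_u\dt^{1/10}\le u-u_{h'}\le C_u\dt^{1/4}$. Choose $x'$ within $C\dt$
of $x$. Then \eqref{eq:two-meshes} and the Lipschitz continuity of $u$ yield
\eqref{eq:lip}.
\end{proof}

\end{document}
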